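# Sequential Independence Testing under Arbitrary Serial Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Independence tests based on betting can be monitored continuously, but their guarantees require observations that are independent over time or locally exchangeable. We determine what it costs to drop this requirement. Our null hypothesis says only that two series are independent and that one of them is stationary. As the level $\alpha$ tends to zero, the number of observations needed for power close to one is, to first order,
$$\frac1\alpha+\frac{\log(1/\alpha)}{I},$$
uniformly over a class of i.i.d. and Markov alternatives with mutual information rate $I$. The second term is needed even when the null distribution is known, so protection against all serial dependence has an additive price of $1/\alpha$. We also construct a sequential kernel test that is valid in finite samples. It has power one against every dependent strongly mixing pair of series, whatever the mixing rate. Along i.i.d. families it attains the law above without knowing the alternative, up to an iterated logarithm and a factor arbitrarily close to one.

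## 1 Introduction

Two unrelated time series often look related, because each depends on its own past [19]. Most tests that allow for this assume mixing, fix the sample size, and control the type I error only asymptotically.

The sequential kernel independence test (SKIT) of Podkopaev, Blöbaum, Kasiviswanathan and Ramdas [12] needs none of these concessions. Its guarantee for time series, however, requires that in every round two consecutive values of one series be exchangeable given the past. A pair of autoregressions already violates this. We ask whether continuous monitoring is possible under unrestricted serial dependence, and how many additional observations it requires.

**Problem Setup.** We observe a stream $(X_t,Y_t)_{t\ge1}$ with values in standard Borel spaces $\mathcal X$ and $\mathcal Y$. The null hypothesis is
$$H_0:\quad (X_t)_{t\ge1}\text{ and }(Y_t)_{t\ge1}\text{ are independent, and }(Y_t)_{t\ge1}\text{ is strictly stationary.}$$
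The series $X$ may drift or be deterministic, and $Y$ need not be ergodic. A level-$\alpha$ test is a possibly randomized stopping time $\tau$ with $\mathbb P(\tau<\infty)\le\alpha$ under every law in $H_0$. We write $\lambda=\log(1/\alpha)$.

**Our Contributions.** The main result, Theorem 3, gives the first-order sample complexity of this problem with exact constants. Theorem 2 gives a kernel test that does not need to know the alternative. Two features distinguish the problem from its i.i.d. version.

**(i) Wealth Cannot Grow Exponentially.** No valid wealth process exceeds $n$ after $n$ observations. We replace the betting martingale by a count of correctly matched windows. This count grows at the largest possible rate, up to logarithms.

**(ii) The Two Costs Add.** Each of $1/\alpha$ and $\lambda/I$ is a lower bound for a simple reason. Their sum is also a lower bound. To prove this, we hide overlapping samples from the alternative inside a single stationary sequence.

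**Related Work.** Sequential independence testing for i.i.d. data has been developed further by Henzi and Law [9] and Ramdas [14]. Chwialkowski and Gretton [1] give a batch kernel test for mixing series. Kutta and Shao [10] obtain asymptotic time-uniform inference under weak dependence.

The closest work is the shift test of Harris [8]; see also Yuan and Shou [18]. It is valid in finite samples under our $H_0$. It uses a fixed sample size and needs at least $2/\alpha-1$ observations. Ryabko [15] and Yao [16] prove that no test is consistent against all dependent ergodic pairs. Yao, Zhou and Zhang [17] characterize, through shared eigenfrequencies, when consistent batch tests of a given level exist, and obtain minimax rates on mixing classes. Consistency without mixing rates is therefore not new. To our knowledge, the sharp stopping time and the matching lower bound are.

Several tools are borrowed. Lemma 1 is a form of the classical matching problem, and identifying the true partner of a window is the idea behind contrastive learning [11]. The oracle test uses the variable-length decoder of [13]. The kernel statistic is from [4]. The lower bound uses soft covering in the sense of [6], and Lemma 3 is a kernel analogue of [7].

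## 2 Sequential Independence Testing by Matching

Give each of $N$ *voters* the series $X$. Voter $t$ also receives $(Y_t,Y_{t+1},\dots)$, but is not told $t$, and tries to guess it. All voters use the same rule.

**Lemma 1.** Let $D:\mathcal X^\infty\times\mathcal Y^\infty\to\{1,\dots,N\}\cup\{\infty\}$ be measurable, where $\infty$ means abstention. Put $D_t=D(X,(Y_t,Y_{t+1},\dots))$. Under $H_0$, for every integer $k\ge0$,
$$\mathbb E\,\#\{t\le N:|D_t-t|\le k\}\le 2k+1 .$$

*Proof.* Under $H_0$ the probability $p_j=\mathbb P(D_t=j)$ does not depend on $t$. The expectation is $\sum_t\sum_{j:|j-t|\le k}p_j\le(2k+1)\sum_jp_j$. ∎

Each voter may wait as long as it likes. The number of correct votes only increases over time, so Markov's inequality gives a time-uniform guarantee. The choice of $D$ affects only the power.

We first consider a known alternative from the following class. It models two Markov chains with instantaneous dependence.

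**Definition 1.** For $B>1$, let $\mathcal A_B$ consist of the stationary Markov chains $(X_t,Y_t)$ whose transition law from $(x',y')$ is
$$L(x',y';x,y)\,p(x',x)\,q(y',y)\,\mu(dx)\,\nu(dy),$$
where:

- $p$ and $q$ are transition densities with respect to their stationary laws $\mu$ and $\nu$, and $p,q,L$ take values in $[1/B,B]$;
- $\int L\,p\,\mu(dx)=\int L\,q\,\nu(dy)=1$ for all values of the remaining arguments;
- $\Delta=\sup|L-1|$ and $I=\mathbb E\log L(X_1,Y_1;X_2,Y_2)$ satisfy $0<\Delta^2\le BI$.

The marginals are then Markov chains with kernels $p$ and $q$, and $I$ is their mutual information rate. For i.i.d. data, $p=q=1$ and $I$ is the mutual information. The last condition excludes dependence concentrated on very rare events. It allows $I$ to be arbitrarily small.

**Oracle Test.** Put $L_{a,b}=L(X_{a-1},Y_{b-1};X_a,Y_b)$. Voter $t$ runs one gambler for each candidate $j\le N$. On windows of length $m$, this gambler has wealth
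$$W_m(j,t)=\prod_{i=1}^{m-1}L_{j+i,\,t+i}.$$
The voter chooses the first candidate whose wealth reaches a threshold $\Gamma$. Throughout, ties go to the smallest index. A vote made at window length $m$ is counted at time $N+m$. Let $\tau^\star$ be the first time at which at least $1/\alpha$ votes with $D_t=t$ have been counted.

**Theorem 1.** Let $\varepsilon\in(0,1)$ and $N=\lceil 1/((1-\varepsilon)\alpha)\rceil$.

1. The test $\tau^\star$ has level $\alpha$.
2. Let $T=\inf\{m:W_m(1,1)\ge\Gamma\}$. Under the alternative $P\in\mathcal A_B$, for every $m$,
$$P(\tau^\star>N+m)\le\frac{P(T>m)+N/\Gamma}{\varepsilon}.\tag{1}$$
For $\Gamma=N\lambda$ and $m=1+\lceil(1+\varepsilon)\lambda/I\rceil$, the right side tends to zero as $\alpha\to0$, uniformly over $\mathcal A_B$.

The proofs of this and all later results are in Appendix A.

**Remark 1 (Other betting strategies).** The proof of (1) uses only that the misaligned gamblers have martingale wealth. For i.i.d. data this also holds for SKIT, if each consecutive pair is treated as one observation. Indeed, the later of the two pairs in a misaligned round is fresh and exchangeable, and swapping it changes the sign of the payoff. So (1), with time counted in pairs, converts SKIT into a test that is valid under $H_0$.

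**Kernel Matching Test.** We now remove the knowledge of the alternative.

**Assumption 1.** For each $d\ge1$ we are given measurable kernels on $\mathcal X^d$ and $\mathcal Y^d$, bounded by one. Their reproducing kernel Hilbert spaces are separable and dense in $L^2$ of every probability measure.

Gaussian and Laplace kernels on Euclidean spaces qualify. At *block length* $d$, we replace $X_t$ by $(X_t,\dots,X_{t+d-1})$, and likewise $Y_t$. We write $\varphi,\psi$ for the feature maps and $\|\cdot\|$ for the Hilbert–Schmidt norm.

Let $\hat C_m(j,t)$ be the empirical cross-covariance operator of the pairs $(\varphi(X_{j+i}),\psi(Y_{t+i}))$, $0\le i<m$. Let $\hat\Sigma_X,\hat\Sigma_Y$ be the empirical covariance operators of the same windows. With $\eta=(\log N)^{-1/4}$, define
$$H_m(j,t)=\|\hat C_m(j,t)\|,\qquad R_m(j,t)=\big\|(\hat\Sigma_X+\eta)^{-1/2}\,\hat C_m(j,t)\,(\hat\Sigma_Y+\eta)^{-1/2}\big\|.$$
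Thus $H_m^2$ is the empirical HSIC, and $R_m^2$ is its normalized version. Fix $\varepsilon\in(0,1/10]$.

> **Algorithm 1: Ballot with $N$ voters and block length $d$.** Each voter $t\le N$ does the following for $r=1,2,\dots$
>
> 1. Set $m_r=\lceil\varepsilon N(1+\varepsilon)^{r-1}\rceil$.
> 2. Say that candidate $j\le N$ *passes* if $\tfrac12m_rR_{m_r}(j,t)^2\ge(1+\varepsilon)\log(Nr)$.
> 3. If some candidate passes, vote for the passing candidate with the largest $H_{m_r}(j,t)$, and stop. The vote is counted at time $N+m_r+d-1$.

We run ballots $k=0,1,2,\dots$ on the same stream. Ballot $k$ has $N_k=2^k\lceil1/((1-\varepsilon)^2\alpha)\rceil$ voters and block length $d_k$. Here $d_0=1$, and for $k\ge1$, $2^{d_k-1}$ is the largest power of two dividing $k$.

Let $V_k(n)$ be the number of votes in ballot $k$ that have been counted by time $n$ and satisfy $|D_t-t|\le k$. Define
$$\mathcal K_n=(1-\varepsilon)V_0(n)+\sum_{k\ge1}\frac{\varepsilon\,V_k(n)}{k(k+1)(2k+1)},\qquad \tau_\alpha=\inf\{n:\mathcal K_n\ge1/\alpha\}.$$
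Ballot $0$ determines the speed of the test. The other ballots ensure power one.

Call a jointly stationary pair $(X_t,Y_t)_{t\in\mathbb Z}$ *regular* if its past tail $\sigma$-field is trivial. This includes all strongly mixing pairs and all stationary causal functions of i.i.d. innovations. Let $C_s$ be the cross-covariance operator of $\varphi(X_0)$ and $\psi(Y_s)$.

**Theorem 2.** Under Assumption 1, the following hold.

1. Under $H_0$, $\mathbb E\sup_n\mathcal K_n\le1$. Hence $\tau_\alpha$ has level $\alpha$.
2. If the pair is regular and the two series are not independent, then $\liminf_n\mathcal K_n(\log n)^3/n>0$ almost surely. In particular, $\tau_\alpha<\infty$ almost surely.
3. Suppose the pair is regular and, at block length one, $\|C_0\|>\|C_s\|$ for all $s\ne0$. Then $\limsup_{\alpha\to0}\alpha\tau_\alpha\le1+4\varepsilon$ almost surely.
4. Fix laws $\mu,\nu$ and a nonzero $h\in L^2(\mu\times\nu)$ with $|h|\le1$ and $\int h\,d\mu=\int h\,d\nu=0$. Let $P_\delta$ be the i.i.d. law with density $1+\delta h$ and mutual information $I_\delta$. As $\alpha\to0$,
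$$\inf_{0<\delta\le1/2}P_\delta\left(\tau_\alpha\le(1+4\varepsilon)\Big[\frac1\alpha+\frac{\log(1/\alpha)+\log\log(1/I_\delta)}{I_\delta}\Big]\right)\longrightarrow1 .$$

The test knows none of $\mu,\nu,h,\delta$. The iterated logarithm is the usual cost of adapting to an unknown signal strength [2].

## 3 The Price of Serial Dependence

A periodic null already shows that parts 2 and 3 of Theorem 2 are nearly best possible.

**Proposition 1.**

1. A nonnegative function of $n$ observations with expectation at most one under $H_0$ never exceeds $n$. Consequently, every level-$\alpha$ test satisfies $P(\tau\le n)\le\alpha n$ under every law $P$.
2. For i.i.d. $P$, the bound $P(\tau\le n)\le\alpha n$ persists if validity is required only when both series are functions of independent, stationary, irreducible, aperiodic finite Markov chains.

So assuming mixing with an unknown rate does not remove the term $1/\alpha$. Our main result shows that, under $H_0$, this term must be paid in addition to the information term.

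**Theorem 3.** Fix $B>1$.

1. For every $\varepsilon\in(0,1)$, every level-$\alpha$ test satisfies
$$P(\tau\le n)\le\alpha\Big(n-(1-\varepsilon)\frac{\log(1/\alpha)}{I}\Big)_++o(1)\tag{2}$$
as $\alpha\to0$. The remainder is uniform over tests, over $n$, and over $P\in\mathcal A_B$.
2. Fix $\beta\in(0,1)$. Let $n^\star$ be the least $n$ for which some level-$\alpha$ test, possibly depending on $P$, has $P(\tau\le n)\ge1-\beta$. Uniformly over $P\in\mathcal A_B$,
$$n^\star=(1+o(1))\Big(\frac{1-\beta}{\alpha}+\frac{\log(1/\alpha)}{I}\Big).$$

Because the statement is uniform, $I$ may shrink with $\alpha$. Either term may dominate, or the two may be comparable.

Each family in part 4 of Theorem 2 lies in a single class $\mathcal A_B$. Suppose $\log\log(1/I_\delta)=o(\lambda)$. Then the kernel test reaches power tending to one within a factor $1+4\varepsilon$ of the time needed by any valid test, even one that knows $P_\delta$.

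The idea behind (2) is as follows. Fix the values of $X$. A valid test can reject on at most a fraction $\alpha$ of the windows of any long $Y$-sequence. We build such a sequence from samples of the alternative, with consecutive samples overlapping in almost $\lambda/I$ positions. This is possible because the evidence in such an overlap is too weak to locate it among about $1/\alpha$ candidate positions. The samples then occur at spacing about $n-\lambda/I$.

## 4 Conclusion

Independence can be tested sequentially with finite-sample error control when one series is merely stationary and the other is arbitrary. To first order, this costs $1/\alpha$ additional observations.

Three limitations remain. The two-term law is proved for the class $\mathcal A_B$, and its attainment without knowledge of the alternative is proved for i.i.d. families. If both series are assumed stationary under the null, our bounds determine the sample complexity for i.i.d. alternatives in $\mathcal A_B$ only within a factor of two. Finally, we have not optimized computation: a ballot compares $N^2$ pairs of windows.

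# Appendix

## A Proofs

We write $\mathcal F_t$ for the $\sigma$-field of both series up to time $t$, and $\varphi^\circ,\psi^\circ$ for the features centered at their population means. Positive constants $c,C$ may change from line to line. They depend only on the fixed parameters of the statement being proved.

### A.1 Auxiliary Results

We use three standard facts.

**Ville's inequality.** A nonnegative martingale of mean one ever reaches $\Gamma$ with probability at most $1/\Gamma$.

**Freedman's inequality [3].** Suppose $m$ real martingale differences are bounded by $a$ and have conditional variances at most $\sigma^2$. Their sum exceeds $\sigma\sqrt{2mx}+ax$ with probability at most $e^{-x}$.

**Doeblin chains [5].** Suppose the one-step or two-step kernel of a stationary Markov chain dominates $c_0$ times a fixed probability measure. Let $S$ be the sum, over $n$ consecutive states, of a function bounded by $a$. Then
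$$\operatorname{Var}S\le Cna^2,\qquad \mathbb P(S-\mathbb ES>x+Ca)\le e^{-x^2/(Cna^2)},\tag{3}$$
where $C$ depends only on $c_0$. In the one-step case, the kernel contracts total variation by the factor $1-c_0$.

### A.2 Proofs for Section 2

#### A.2.1 Supporting Lemmas

**Lemma 2.** Let $\xi_1,\dots,\xi_m$ be martingale differences in a separable Hilbert space. Suppose that $\|\xi_i\|\le a$, and that $\langle v,\xi_i\rangle$ has conditional variance at most $\sigma^2$ for every unit vector $v$. Then $S_m=\sum_i\xi_i$ satisfies
$$\mathbb P\big(\|S_m\|>2a\sqrt m+\sigma\sqrt{2mx}+ax\big)\le e^{-x}.$$

*Proof.* Put $\rho_i=(\|S_i\|^2+a^2m)^{1/2}$. By concavity of the square root,
$$\rho_i\le\rho_{i-1}+\langle S_{i-1}/\rho_{i-1},\xi_i\rangle+\frac{a}{2\sqrt m}.$$
Sum over $i$ and apply Freedman's inequality to the middle terms. ∎

**Lemma 3.** Let the pair be regular, fix a block length, and put $m=\lceil\varepsilon N\rceil$. Then $C_s\to0$ as $|s|\to\infty$, and almost surely
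$$\max_{j,t\le N}\|\hat C_m(j,t)-C_{t-j}\|\to0\qquad(N\to\infty).$$

*Proof.* The process of blocks is again regular, so we may take $d=1$.

A regular process is ergodic. Hence the centered partial sums of any bounded Hilbert-valued function of the process are $o(n)$ almost surely. Since $m\ge\varepsilon N$, its averages over all windows of length $m$ starting in $[1,N]$ converge uniformly to its mean. We may therefore replace $\hat C_m(j,t)$ by
$$\frac1m\sum_{i<m}\varphi^\circ(X_{j+i})\otimes\psi^\circ(Y_{t+i}).\tag{4}$$
The same fact proves the claim on $|t-j|<b$, for each fixed $b$.

Now let $s=t-j\ge b$. Write
$$\psi^\circ(Y_u)=\mathbb E[\psi^\circ(Y_u)\mid\mathcal F_{u-b}]+\sum_{r=0}^{b-1}M_{u,r},$$
where $M_{u,r}=\mathbb E[\psi^\circ(Y_u)\mid\mathcal F_{u-r}]-\mathbb E[\psi^\circ(Y_u)\mid\mathcal F_{u-r-1}]$.

For fixed $r$, the terms $\varphi^\circ(X_{u-s})\otimes M_{u,r}$ are bounded martingale differences in $u$, because $u-s\le u-r-1$. Apply Lemma 2 with $x=\sqrt m$. All of these at most $bN^2$ martingale sums are $O(m^{3/4})$, outside an event of probability $bN^2e^{-\sqrt m}$. These probabilities are summable in $N$.

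The remaining contribution to (4) has norm at most $2a_b+o(1)$, uniformly, where $a_b=\mathbb E\|\mathbb E[\psi^\circ(Y_0)\mid\mathcal F_{-b}]\|$. Also $\|C_s\|\le2a_b$. Reverse martingale convergence and tail triviality give $a_b\to0$.

For $s\le-b$, exchange the roles of $X$ and $Y$. Letting $b\to\infty$ completes the proof. ∎

#### A.2.2 Main Results

**Proof of Theorem 1.** Part 1 follows from Lemma 1 with $k=0$ and Markov's inequality.

For part 2, let $a<b$. Given $\mathcal F_{b-1}$, the values $X_{a-1},X_a$ are known, and $Y_b$ has density $q(Y_{b-1},\cdot)$. The case $a>b$ is symmetric. Thus
$$\mathbb E[L_{a,b}\mid\mathcal F_{\max(a,b)-1}]=1\qquad(a\ne b).\tag{5}$$
So $W_m(j,t)$ is a martingale of mean one whenever $j\ne t$.

By Ville's inequality and stationarity, voter $t$ fails to vote correctly by window length $m$ with probability at most $P(T>m)+N/\Gamma$. If at most $\varepsilon N$ voters fail, then $\tau^\star\le N+m$. Markov's inequality gives (1).

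For the stated $m$, the mean of $\log W_m(1,1)$ is at least $(1+\varepsilon)\lambda$. Since $|\log L|\le B\Delta$, (3) bounds its variance by $Cm\Delta^2\le C\lambda$. As $\log\Gamma=(1+o(1))\lambda$, Chebyshev's inequality gives $P(T>m)\to0$ uniformly. ∎

**Proof of Theorem 2.**

*Part 1.* The process $\mathcal K_n$ is adapted and nondecreasing. By Lemma 1, its limit has expectation at most $1-\varepsilon+\varepsilon\sum_k1/(k(k+1))=1$.

*Part 2.* For some $d$, the blocks $(X_1,\dots,X_d)$ and $(Y_1,\dots,Y_d)$ are dependent. At this block length, $C_0\neq0$ by Assumption 1. Choose $s_0$ such that $\|C_s\|\le\|C_0\|/2$ for $|s|>s_0$.

We have $R_m\ge H_m/(1+\eta)$. By Lemma 3, almost surely, the following holds in every sufficiently large ballot with block length $d$. For each voter $t$, candidate $t$ passes at $r=1$, and the winner satisfies $|D_t-t|\le s_0$.

Hence $V_k(2N_k)=N_k$ for all large $k$ with $d_k=d$. These $k$ form an arithmetic progression. For large $n$, one of them therefore has $cn\le N_k\le n/2$, and then $\mathcal K_n\ge cn/(\log n)^3$.

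*Part 3.* Since $C_s\to0$, we have $\sup_{s\ne0}\|C_s\|<\|C_0\|$. By Lemma 3, almost surely, for all small $\alpha$, every voter in ballot $0$ votes correctly at $r=1$. Then $\tau_\alpha\le N_0+\lceil\varepsilon N_0\rceil$. Finally, $(1+\varepsilon)/(1-\varepsilon)^2<1+4\varepsilon$.

*Part 4.* We use only ballot $0$, and write $N=N_0$. It suffices to show that each voter's correct vote is counted by the stated time with probability $1-o(1)$, uniformly. Indeed, Markov's inequality then gives at least $(1-\varepsilon)N$ correct votes with probability $1-o(1)$, so that $\mathcal K_n\ge1/\alpha$.

Fix a voter $t$. For $j\ne t$, consider the pairs $(X_{j+i},Y_{t+i})$ in their own filtration. The coordinate with the later time index has its marginal law, and is independent of the past and of the other coordinate. The other coordinate has conditional density at most $1+\delta$. In particular, the products $\varphi^\circ(X_{j+i})\otimes\psi^\circ(Y_{t+i})$ are martingale differences.

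*Strong dependence: $\delta>N^{-1/4}$.* Here $\|C_0\|=c\delta$, and $C_s=0$ for $s\ne0$. Apply Lemma 2 with $x=2\log N$ to the centered products and the feature means. With probability $1-O(1/N)$,
$$\max_j\|\hat C_{m_1}(j,t)-C_{t-j}\|\le C\sqrt{(\log N)/N}.$$
On this event, for large $N$, candidate $t$ passes and wins at $r=1$.

*Weak dependence: $\delta\le N^{-1/4}$.* Here $I_\delta=(1+o(1))\delta^2\|h\|_2^2/2$. Write $m=m_r$ and $u=\log(Nr)$. Then $m\ge\varepsilon^2e^u$ and $1/\eta\le u^{1/4}$. These two bounds make all remainders below uniform in $r$.

Let $\Sigma_X,\Sigma_Y$ be the population covariance operators, and put
$$S=\sum_{i<m}(\Sigma_X+\eta)^{-1/2}\varphi^\circ(X_{j+i})\otimes(\Sigma_Y+\eta)^{-1/2}\psi^\circ(Y_{t+i}).$$
By Lemma 2, the empirical means and covariances of the two windows are within $C\sqrt{u/m}$ of their population values, with probability at least $1-4e^{-2u}$. On that event, $\hat\Sigma+\eta$ lies between $(1-o(1))(\Sigma+\eta)$ and $(1+o(1))(\Sigma+\eta)$, for both series. Empirical centering changes $S/m$ by $O(u/(\eta m))$. Therefore
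$$\sqrt m\,R_m(j,t)=(1+o(1))\|S\|/\sqrt m+o(1).\tag{6}$$

Each whitened feature has covariance at most the identity. So Lemma 2 applies to $S-\mathbb ES$, for every $j$, with $a=8/\eta$ and $\sigma^2=1+\delta$.

For $j\ne t$ we have $\mathbb ES=0$. Take $x=(1+\varepsilon/2)u$. By (6), for large $N$, candidate $j$ passes at step $r$ with probability at most $5(Nr)^{-1-\varepsilon/2}$. Summing over $j$ and $r$, the probability that a wrong candidate ever passes is $o(1)$.

For $j=t$, let $(a_i,e_i)$ be the eigenpairs of $\Sigma_X$ with $a_i>0$. By Assumption 1, the functions $f_i=\langle e_i,\varphi^\circ\rangle/\sqrt{a_i}$ form an orthonormal basis of the mean-zero subspace of $L^2(\mu)$. Define $b_l,g_l$ in the same way for $Y$. By monotone convergence,
$$\frac{\|\mathbb ES\|^2}{m^2\delta^2}=\sum_{i,l}\frac{a_ib_l}{(a_i+\eta)(b_l+\eta)}\langle h,f_ig_l\rangle^2\longrightarrow\|h\|_2^2 .$$
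Lemma 2 with $x=\sqrt u$, together with (6), now gives, with probability $1-o(1)$,
$$\sqrt m\,R_m(t,t)\ge(1-o(1))\sqrt{2mI_\delta}-o(\sqrt u).\tag{7}$$

Put $\lambda'=\lambda+\log\log(1/I_\delta)$. Let $r$ be the first index with $m_r\ge(1+\varepsilon)^2\lambda'/I_\delta$. Then $r\le C\log(\lambda'/I_\delta)$, so $u\le(1+o(1))\lambda'$. By (7), candidate $t$ passes at this step with probability $1-o(1)$. The correct vote is then counted by time
$$N+m_r\le(1+\varepsilon)N+(1+\varepsilon)^3\lambda'/I_\delta+2 .$$
For small $\alpha$, this is at most $(1+4\varepsilon)(1/\alpha+\lambda'/I_\delta)$. ∎

### A.3 Proofs for Section 3

#### A.3.1 Supporting Lemmas

**Lemma 4 (Packing).** Let $\Phi\ge0$ be a function of $n$ observations with expectation at most $\alpha$ under every law in $H_0$. Fix $x\in\mathcal X^n$.

1. Every word $z\in\mathcal Y^{\ell}$ with $\ell\ge n$ satisfies $\sum_{s=0}^{\ell-n}\Phi(x,z_{s+1},\dots,z_{s+n})\le\alpha\ell$.
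2. Let $y,y'\in\mathcal Y^n$ be random words with the same law. Let $G\in\{1,\dots,n\}$ be random, with $y'_i=y_{G+i}$ for all $i\le n-G$. Then $\mathbb E\,\Phi(x,y)\le\alpha\,\mathbb EG$.

*Proof.* For part 1, let $X$ be deterministic and begin with $x$. Let $Y$ repeat $z$ periodically, with a uniformly random phase. This law lies in $H_0$, and the claim follows.

For part 2, iterate the conditional law of $(y',G)$ given $y$. This gives words $y^{(1)},\dots,y^{(k)}$, each distributed as $y$, and shifts $G_1,\dots,G_{k-1}$, each distributed as $G$.

Start with $y^{(1)}$, and successively append the last $G_i$ letters of $y^{(i+1)}$. The resulting word has length $n+\sum_iG_i$ and contains the $k$ words at distinct positions. By part 1,
$$k\,\mathbb E\Phi(x,y)\le\alpha\big(n+(k-1)\mathbb EG\big).$$
Let $k\to\infty$. ∎

For the rest of this section, fix $P\in\mathcal A_B$ and put $m^\star=\lambda/I$. Let $P_0$ be the law of independent stationary $p$- and $q$-chains. On $n$ observations, define
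$$\Lambda=\prod_{t=2}^nL_{t,t},\qquad dP'=\Lambda\,dP_0 .$$
Thus $P'$ has the transitions of $P$ but starts from $\mu\times\nu$. Identity (5) also holds under $P'$.

The stationary density $\pi$ of $P$ satisfies $\pi\le B^3$. Doeblin contraction gives $\|\pi-1\|_1\le(1-B^{-2})\|\pi-1\|_1+\Delta$. Hence
$$\|P-P'\|_{\mathrm{TV}}\le\|\pi-1\|_1\le B^2\Delta.\tag{8}$$

For $1\le g<n$, define the misaligned likelihood ratios
$$U_g=\prod_{t=g+2}^nL_{t-g,\,t},\qquad U'_g=\prod_{t=g+2}^nL_{t,\,t-g}.$$

**Lemma 5 (Soft covering).** Fix $\varepsilon\in(0,1)$. Suppose that
$$m^\star\ge\frac1{\alpha\lambda},\qquad(1-\varepsilon/2)m^\star<n\le\frac{3}{\varepsilon\alpha}.\tag{9}$$
Let $\mathcal G$ be the set of integers $g$ with $(1-\varepsilon)m^\star\le n-g\le(1-\varepsilon/2)m^\star$. Then the averages of $U_g$ and of $U'_g$ over $\mathcal G$ both tend to one in $L^1(P')$ as $\alpha\to0$, uniformly in $P$ and $n$.

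*Proof.* By symmetry it suffices to treat $U_g$. From (9) and $\Delta^2\le BI$,
$$\Delta^2\le C\alpha\lambda^2,\qquad n\Delta^2\le C\lambda^2,\qquad n\Delta^4\le C\alpha\lambda^4,\qquad|\mathcal G|\ge\frac{c}{\alpha\lambda}.\tag{10}$$
By (5), $dP_g=U_g\,dP'$ defines a probability measure.

*Step 1: Transferring rare events.* Under $P_0$, each factor of $\Lambda$ or $U_g$ has conditional mean one and lies within $\Delta$ of one. So both products have fourth moment at most $e^{Cn\Delta^2}$. By Hölder's inequality, every event $E$ satisfies
$$P'(E)+P_g(E)\le2e^{C\lambda^2}P_0(E)^{1/2}.$$
Call $E$ *negligible* if $P_0(E)\le\exp(-c/(\alpha\lambda^6))$. Negligible events have probability $o(\alpha^2)$ under both $P'$ and $P_g$.

*Step 2: Truncation.* Put $A=\alpha^{-(1-\varepsilon/4)}$ and $\bar U_g=U_g\mathbf 1\{U_g\le A\}$. Then $\mathbb E_{P'}(U_g-\bar U_g)=P_g(U_g>A)$. We show that this is $o(1)$.

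Under $P_g$, for $t\ge g+2$, the conditional density of $Y_t$ given $\mathcal F_{t-1}$ is $L_{t-g,t}\,q(Y_{t-1},\cdot)$. Thus $\log U_g$ is a martingale plus $\sum_t\kappa_t$, where
$$\kappa_t=\int L_{t-g,t}\log L_{t-g,t}\;q(Y_{t-1},y_t)\,\nu(dy_t)\in[0,\Delta^2].$$
The martingale has variance at most $C(n-g)\Delta^2\le C\lambda$.

Under $P_0$, $\kappa_t$ is a function of the stationary chain $(X_{t-g-1},X_{t-g},Y_{t-1})$, which satisfies a two-step Doeblin condition. The numbers $\mathbb E_{P_0}\kappa_t$ and $I$ are integrals of the same function of the previous state, bounded by $\Delta^2$, against the densities $1$ and $\pi$. By (8), they differ by at most $B^2\Delta^3=o(I)$. Hence
$$\mathbb E_{P_0}\sum_t\kappa_t\le(1-\varepsilon/2+o(1))\lambda.$$
By (3) and (10), the event that $\sum_t\kappa_t$ exceeds this mean by one is negligible. Chebyshev's inequality for the martingale now gives $P_g(U_g>A)=o(1)$.

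*Step 3: Distinct shifts.* Let $g<g'$ be in $\mathcal G$. For $g'+2\le t\le n$, put
$$\gamma_t=\int(L_{t-g,t}-1)(L_{t-g',t}-1)\,q(Y_{t-1},y_t)\,\nu(dy_t).$$
Then $\mathbb E_{P'}[L_{t-g,t}L_{t-g',t}\mid\mathcal F_{t-1}]=1+\gamma_t$. So $U_gU_{g'}/\prod_t(1+\gamma_t)$ has mean one under $P'$, and
$$\mathbb E_{P'}\bar U_g\bar U_{g'}\le e^{1/\lambda}+\alpha^{-2}P'\Big(\sum_t\gamma_t>1/\lambda\Big).$$

Under $P_0$, condition on the whole series $Y$. The latest $X$-value in $\gamma_t$ is $X_{t-g}$. It appears only in the first factor, which integrates to zero against $p(X_{t-g-1},\cdot)$. The $\gamma_t$ are therefore martingale differences bounded by $\Delta^2$. Azuma's inequality gives
$$P_0\Big(\sum_t\gamma_t>1/\lambda\Big)\le\exp\Big(-\frac1{2\lambda^2n\Delta^4}\Big).$$
By (10), this event is negligible. Thus $\mathbb E_{P'}\bar U_g\bar U_{g'}\le1+o(1)$.

*Step 4: Averaging.* Let $\bar Z$ be the average of $\bar U_g$ over $\mathcal G$. By Step 2, $\mathbb E_{P'}\bar Z=1-o(1)$. By Step 3 and (10),
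$$\mathbb E_{P'}\bar Z^2\le1+o(1)+A/|\mathcal G|=1+o(1).$$
So $\bar Z\to1$ in $L^2(P')$. By Step 2, removing the truncation changes the average by $o(1)$ in $L^1(P')$. ∎

#### A.3.2 Main Results

For a test $\tau$, let $\Phi(x,y)$ be the probability that $\tau\le n$ when the first $n$ observations are $(x,y)$.

**Proof of Proposition 1.** Part 1 is the first part of Lemma 4 with $\ell=n$, after rescaling.

For part 2, fix words $x,y$ of length $n$. Read them cyclically along two independent stationary walks on $\mathbb Z/n\mathbb Z$. Each walk advances with probability $1-\gamma$ and otherwise stays put. This is a null of the restricted kind. Letting $\gamma\to0$ gives
$$n^{-2}\sum_{a,b}\Phi(\theta^ax,\theta^by)\le\alpha,$$
where $\theta$ is the cyclic shift. Keep the $n$ terms with $a=b$, and average over $(x,y)\sim P$. Since $P$ is i.i.d., each term has mean $P(\tau\le n)$. ∎

**Proof of Theorem 3.**

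*Part 1.* We first dispose of three cases.

- Suppose $n\le(1-\varepsilon/2)m^\star$. We have $P_0\in H_0$ and $dP/dP_0\le B^3\Lambda$. By (3) and Chebyshev's inequality,
$$P(\tau\le n)\le B^3\alpha^{\varepsilon/4}+P\big(\log\Lambda>(1-\varepsilon/4)\lambda\big)=o(1).$$
- If $\alpha(n-(1-\varepsilon)m^\star)\ge1$, then (2) is trivial.
- If $m^\star<1/(\alpha\lambda)$, then (2) follows from $P(\tau\le n)\le\alpha n$, with remainder $1/\lambda$.

In every other case, $\alpha m^\star<2/\varepsilon$ and $\alpha n<1+2/\varepsilon$. So (9) holds. By (8) and (10), we may replace $P$ by $P'$.

Fix $x\in\mathcal X^n$. Let $Q_x$ be the conditional law of $(Y_1,\dots,Y_n)$ given $x$ under $P'$. It has density $\Lambda(x,\cdot)$ with respect to the stationary $q$-chain. We construct an overlapping coupling of two copies of $Q_x$.

Choose $g$ uniformly from $\mathcal G$. Draw a word of length $n+g$ from the stationary $q$-chain. Let $y$ and $y'$ be its first and last $n$ letters. Weight this law by $\Lambda(x,y)\Lambda(x,y')$, and call the resulting finite measure $\mathcal M$.

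Integrating out the last $g$ letters shows that the $y$-marginal of $\mathcal M$ is $Z\,Q_x$, where
$$Z(y)=\frac1{|\mathcal G|}\sum_{g\in\mathcal G}U_g(x,y).$$
Integrating out the first $g$ letters shows that the $y'$-marginal is $Z'\,Q_x$, where
$$Z'(y')=\frac1{|\mathcal G|}\sum_{g\in\mathcal G}f_{g+1}(y'_1)\,U'_g(x,y').$$
Here $f_t$ is the $\nu$-density of the $t$-th letter under $Q_x$. We have $f_1=1$, and
$$\|f_t-1\|_1\le(1-1/B)\|f_{t-1}-1\|_1+\Delta,\qquad\|f_t-1\|_\infty\le B\|f_{t-1}-1\|_1+B\Delta .$$
Thus $\|f_t-1\|_\infty\le2B^2\Delta$ for all $t$. Define
$$e(x)=\mathbb E_{Q_x}|Z-1|+\mathbb E_{Q_x}|Z'-1|.$$
Lemma 5 gives $\mathbb E_{P'}\,e(X)=o(1)$.

Now divide the density of $\mathcal M$ by $(Z(y)\vee1)(Z'(y')\vee1)$. Both marginals of the new measure are dominated by $Q_x$. For $a,b\ge1$ we have $1/(ab)\ge1/a-(1-1/b)$. So the new measure has total mass at least
$$\mathbb E_{Q_x}(Z\wedge1)-\mathbb E_{Q_x}(Z'-1)_+\ge1-e(x).$$
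Set $G=g$ on this part. Couple the two remaining parts of $Q_x$ arbitrarily, and set $G=n$ there.

This coupling satisfies the hypothesis of the second part of Lemma 4. Since $n-g\ge(1-\varepsilon)m^\star$ on $\mathcal G$, we obtain
$$\mathbb E_{Q_x}\Phi(x,\cdot)\le\alpha\big[n-(1-\varepsilon)m^\star(1-e(x))\big].$$
Average over $x$ and use $\alpha m^\star<2/\varepsilon$. This proves (2).

*Part 2.* By (2), power $1-\beta$ requires
$$n\ge\frac{1-\beta-o(1)}{\alpha}+(1-\varepsilon)m^\star .$$

Conversely, take $\varepsilon$ so small that $w=(1+\varepsilon)(1-\beta)<1$. With probability $w$, run the oracle test at level $\alpha/w$. Otherwise never stop. This test has level $\alpha$. By Theorem 1, for small $\alpha$, it stops with probability at least $w-o(1)\ge1-\beta$ by time
$$\frac{w}{(1-\varepsilon)\alpha}+(1+\varepsilon)m^\star+3 .$$
Both bounds are uniform over $\mathcal A_B$. Letting $\varepsilon\to0$ completes the proof. ∎
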